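\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\reals}{\mathbb R}
\newcommand{\ones}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\tTheta}{\widetilde\Theta}
\newcommand{\Var}{\operatorname{Var}}

\title{Learning from Comparisons across Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A survey that asks users to compare items is often restricted to the edges of a sampling graph. Suppose the preferences over $d$ items form a matrix of rank $r$ and the answers follow the MultiNomial Logit (MNL) model. Negahban, Oh, Thekumparampil and Xu showed that about $r/\lambda_1$ comparisons per user suffice, where $\lambda_1$ is the normalized spectral gap. If choice probabilities were linear in the utilities, this could be improved to $S_r=\sum_{j\le r}1/\lambda_j$. We prove that under the MNL model it cannot. On every unweighted graph of bounded degree in which a fraction $\phi$ of the edges cross a balanced cut, each user must provide $\min\{r^{1-o(1)}/\phi,\,d^{1-o(1)}\}$ comparisons, even if the item features are known. Thus $r/\lambda_1$ can be nearly optimal when only one eigenvalue is small. Further, two graphs whose Laplacians agree within a factor $1\pm\varepsilon$ can have sample complexities that differ by a factor $r^{1-o(1)}$. With a matching estimator, we determine the sample complexity of every vertex-transitive graph of bounded degree, at every rank: it is $S_r+\min\{r/\sqrt{\lambda_1},d\}$ up to a factor $d^{o(1)}$. The lower bound rests on two chains of random utilities with different endpoints that no small group of comparisons can tell apart.
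\end{abstract}

\section{Introduction}

A seller who wants to learn the tastes of its customers can ask them to compare products. Not every question is natural: customers compare products of a similar kind or price. Two categories may then be connected only through a few intermediate products, and everything we learn about how a user values one category against the other must pass through this bottleneck. We ask what such a bottleneck costs.

Negahban, Oh, Thekumparampil and Xu \cite{NOTX} introduced \emph{graph sampling} to study such restrictions. Pairs are drawn from a weighted graph on $d$ items, and answers follow an MNL model with a preference matrix of rank $r$. Let $\lambda_1\le\lambda_2\le\cdots$ be the nonzero Laplacian eigenvalues, scaled to be of order one for the complete graph. When users outnumber items, the leading term of their guarantee gives a small Frobenius error from about $r/\lambda_1$ comparisons per user. They prove a matching Frobenius lower bound for the complete graph, and propose the spectrum as a guide to survey design.

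There is a natural candidate for improving this bound. Each user has $r$ unknown coordinates, and $r/\lambda_1$ charges every one of them the price of the worst direction. Charging each direction its own price gives
\begin{equation}\label{eq:Sr}
S_r\;=\;\sum_{j=1}^r\frac1{\lambda_j}\;.
\end{equation}
For a graph with a single bottleneck, this would replace the product $r/\lambda_1$ by the sum $r+1/\lambda_1$. Indeed, $S_r$ is achievable on every graph, up to logarithms, when choice probabilities are linear in the utilities (Theorem \ref{thm:ub}). The MNL model has the same Fisher information and the same Kullback--Leibler (KL) divergences as that linear model, up to constants. We show that it nevertheless has a different sample complexity.

\bigskip\noindent
{\bf Contribution.} Our main result is a lower bound, and the other results show that it is nearly sharp.
\begin{itemize}
\item \emph{The rank multiplies the cost of a bottleneck.} Suppose two large sets of items are a sufficiently large constant distance apart, and each user makes far fewer than $d$ comparisons. Then each user must make nearly $r$ comparisons \emph{in the region between the two sets}, merely to reveal which set she prefers (Theorem \ref{thm:lb}). For bounded degrees, this gives a lower bound in terms of the sparsest balanced cut (Corollary \ref{cor:cut}).
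\item \emph{Approximating the Laplacian does not preserve the sample complexity.} We construct two sampling graphs whose Laplacians agree within a factor $1\pm\varepsilon$. One needs $O(r\log r)$ comparisons per user and the other needs $r^{2-o(1)}$ (Theorem \ref{thm:sep}).
\item \emph{The rate for symmetric graphs.} On every vertex-transitive graph of bounded degree, the sample complexity is $S_r+\min\{r/\sqrt{\lambda_1},d\}$ up to a factor $d^{o(1)}$ (Theorem \ref{thm:sym}). This can be polynomially far from both $S_r$ and $r/\lambda_1$.
\end{itemize}

The main technical step is Lemma \ref{lem:dice}. It produces two chains of independent random utilities, one ending above its starting point and one below, for which every small group of comparisons between neighboring positions has exactly the same law. The conditions to be matched are nonlinear in the laws of the utilities. We solve them with a group action and a dimension count.

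\bigskip\noindent
{\bf Notations.} We write $[d]=\{1,\dots,d\}$ and $\sigma(x)=1/(1+e^{-x})$. For $f,g\in\reals^d$ we use the normalized quantities $\langle f,g\rangle=\frac1d\sum_vf(v)g(v)$, $\|f\|^2=\langle f,f\rangle$ and $\|f\|_1=\frac1d\sum_v|f(v)|$. A vector is \emph{centered} if its entries sum to zero. For a pair $e=(u,v)$, let $\nabla_ef=f(u)-f(v)$. The $i$-th row of $\Theta$ is $\Theta_i$, the indicator vector of an item or set $A$ is $\ones_A$, and $\delta_x$ is the unit mass at $x$. Positive constants $c,C$ may change from line to line. They, and the constants in $\asymp$, depend only on the dynamic range $\alpha$ and on the parameters that a statement declares fixed.

\subsection{Related Work}

{\bf Low-rank preference learning.} The closest work is \cite{NOTX}. Its lower bounds use packings and Fano's inequality, and its rates extend those of \cite{LN15,OTX15} for uniform sampling. Prediction error is studied in \cite{PNZSD15}. Recently, \cite{LSS26} obtained entrywise guarantees and efficient one-step estimators for fixed rank and nearly uniform sampling. Our effect needs both a growing rank and a bottleneck. Rates that combine the rank with Laplacian eigenvalues also appear in \cite{KR13}, for smooth kernels under linear observations.

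\bigskip\noindent
{\bf Topology in the Bradley--Terry model.} For one user and a fixed design, \cite{SBB16} bounds the risk through the Laplacian spectrum, and \cite{HOS19,Chen23} identify effective resistance as the relevant quantity once there are enough samples. The recent guarantees of \cite{HLX26,YM26} hold for general designs and depend on the design only through resistances and the spectral gap. All these quantities are stable under spectral approximation in the sense of \cite{ST11}. Theorem \ref{thm:sep} shows that no such quantity describes the collaborative problem.

\bigskip\noindent
{\bf Techniques.} Matching the moments of two priors is a standard route to lower bounds \cite{LNS99,WY16}, and many nuisance parameters are known to obstruct the estimation of a single one \cite{NS48,RTLV09}. Our chains can be seen as a higher order form of non-transitive dice \cite{ST59}. The convolution used to construct them is of the kind studied in incidence Hopf algebras \cite{Sch94}. Our estimator is a smoothed version of the classical one-step correction. Its bias involves the $\ell_1$ norm of a voltage, which also controls the remainder in \cite{HLX26}. We bound that norm with the entropy argument of \cite{EK10,BDKY15}. Lemma \ref{lem:spectral} turns eigenvectors into disjointly supported functions, an idea from higher order Cheeger inequalities \cite{LOT14}.

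\section{Model and Error Measure for Pairwise Comparisons}

\noindent
{\bf Graph sampling.} We use the model of \cite{NOTX}, with $d_1$ users and $d\ge3$ items. A sampling graph $\cG=([d],E,P)$ is given by a known symmetric matrix $P$ with zero diagonal and nonnegative entries that sum to one. Its edges are the pairs with $P_{uv}>0$. We assume $\cG$ is connected, and distances count edges. We call $\cG$ \emph{unweighted} if all edges are equally likely.

Each of $n$ independent samples consists of a uniformly random user $i$, an independent ordered pair $e=(u,v)$ drawn from $P$, and a bit $y$ recording whether $u$ is preferred to $v$:
\[
\mathbb P\{y=1\mid i,e\}=\sigma(\nabla_e\Theta_i).
\]
For a constant $\alpha>0$ and $1\le r\le d-1$, the preference matrix lies in
\[
\Omega=\big\{\Theta\in\reals^{d_1\times d}\;:\;\operatorname{rank}\Theta\le r,\ \ \max_{i,v}|\Theta_{iv}|\le\alpha,\ \ \Theta\ones=0\big\}.
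\]
Let $m=n/d_1$ be the number of comparisons per user. The minimax risk and the sample complexity are
\[
\cR(m)=\inf_{\widehat\Theta}\sup_{\Theta\in\Omega}\;\frac1{d_1}\sum_i\E\|\widehat\Theta_i-\Theta_i\|^2,
\qquad
m^*(\cG,r)=\min\{m:\cR(m)\le10^{-4}\alpha^2\}.
\]
Thus $\cR$ is the squared Frobenius error per entry. Any smaller positive constant can replace $10^{-4}$.

\bigskip\noindent
{\bf Graph Laplacian.} Let $L=\operatorname{diag}(P\ones)-P$ and $\Lambda=2dL$. Writing $\E_e$ for the expectation over $e\sim P$, we have
\[
\cE(f):=\E_e(\nabla_ef)^2=\langle f,\Lambda f\rangle .
\]
Let $0<\lambda_1\le\dots\le\lambda_{d-1}$ be the nonzero eigenvalues of $\Lambda$, with orthonormal eigenvectors $\varphi_j$, and define $S_r$ by \eqref{eq:Sr}. Since $\operatorname{tr}\Lambda=2d$, the mean of $\lambda_1,\dots,\lambda_r$ is at most $4$, and so $S_r\ge r/4$. An unweighted graph has $\lambda_1\ge d^{-4}$, because a centered unit vector changes by at least $1/d$ along some edge. For an edge $e=(u,v)$, define
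\[
g_e=d\,\Lambda^\dagger(\ones_u-\ones_v),\qquad \kappa=\max_{e\in E}\|g_e\|_1 .
\]
Up to scaling, $g_e$ is the voltage created by a unit current from $u$ to $v$.

\section{Sample Complexity under Graph Sampling}

\subsection{Performance Guarantee}

We start with the improvement that is possible. The estimator fits a low-rank matrix on half of the data, and uses the other half to correct the slowly varying part of each row.

\begin{theorem}\label{thm:ub}
Suppose $d_1\ge d$. For every sampling graph and every $m\ge2r$,
\begin{equation}\label{eq:ub}
\cR(m)\;\le\;C\,\min\Big\{\frac r{\lambda_1}\,,\;S_r\log d+r\kappa\Big\}\,\frac{\log m}m\;.
\end{equation}
If $\sigma(x)$ is replaced in the model by $\frac12+\frac x{8\alpha}$, then \eqref{eq:ub} holds without the term $r\kappa$. For an unweighted graph under the MNL model,
\begin{equation}\label{eq:ub2}
m^*(\cG,r)\;\le\;C\,\big(S_r\log d+\min\{r\kappa,|E|\}\big)\log d\;.
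\end{equation}
\end{theorem}

The proof is in Appendix \ref{app:ub}. The first entry of the minimum in \eqref{eq:ub} is the rate of \cite{NOTX}. In the second, $S_r$ comes from noise and smoothing, while $r\kappa$ is a bias caused by the curvature of $\sigma$. One might hope to remove this bias by corrections of higher order. The next result shows that in general no estimator can.

\subsection{Information-theoretic Lower Bound}

Call a graph \emph{$K$-balanced} if every item belongs to the sampled pair with probability at most $K/d$. Regular graphs are $2$-balanced, and unweighted graphs of maximum degree $D$ are $2D$-balanced.

\begin{theorem}\label{thm:lb}
Fix $\gamma\in(0,1)$ and $K\ge2$. There are an integer $\ell\ge2$ and a constant $c>0$ with the following property. Let $A$ and $B$ be nonempty sets of items at distance at least $\ell$ in a $K$-balanced graph. Let $p$ be the probability that the sampled pair contains an item outside $A\cup B$. If $r\ge\ell$ and
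\[
m\;\le\;c\,\min\Big\{\frac{r^{1-\gamma}}p\,,\;d^{1-\gamma}\Big\},
\qquad\text{then}\qquad
\cR(m)\;\ge\;\frac{\alpha^2}{32}\cdot\frac{|A|\,|B|}{d^2}\;.
\]
This holds for every $d_1$, and even if the estimator is given an $r$-dimensional subspace containing all rows of $\Theta$.
\end{theorem}

The proof is in Appendix \ref{app:lb}. Each user prefers either $A$ or $B$, by a constant margin. We spend the rank on about $r$ blocks of intermediate items, and give each block a random utility. As long as the user makes fewer than $r^{1-\gamma}$ comparisons involving these blocks, her comparisons form clusters of bounded size. We choose the laws of the utilities so that such a cluster carries no information about her preference between $A$ and $B$.

When degrees are bounded, any sparse cut can be thickened into such a region.

\begin{corollary}[{\bf Bounded degree graphs}]\label{cor:cut}
Fix $\gamma\in(0,1)$ and $D$. Let $\cG$ be unweighted with degrees at most $D$. Suppose that a fraction $\phi$ of the edges leave some set $A$ with $d/4\le|A|\le d/2$. Then, for all $r$ and $d_1$,
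\[
m^*(\cG,r)\;\ge\;c\,\min\Big\{\frac{r^{1-\gamma}}\phi\,,\;d^{1-\gamma}\Big\}.
\]
\end{corollary}

The cap near $d$ cannot be removed. By \eqref{eq:ub2}, the extra cost disappears once each user has compared every edge a logarithmic number of times.

\subsection{Two Sampling Graphs with Nearly the Same Laplacian}

The following example has a single small eigenvalue, so that $S_r\asymp r+1/\lambda_1$.

\begin{theorem}\label{thm:sep}
Fix $\varepsilon,\gamma\in(0,1)$. For every sufficiently large even $d$ and every integer $1\le s\le d/2$, there are sampling graphs $\cG$ and $\cG'$ on $d$ items whose Laplacians satisfy
\[
(1-\varepsilon)L'\;\preceq\;L\;\preceq\;(1+\varepsilon)L' .
\]
The graph $\cG$ is unweighted with degrees at most $C$, and both graphs have $\lambda_1\asymp s/d$ and $\lambda_2\ge1$. For all $r$ and all $d_1\ge d$,
\[
m^*(\cG',r)\;\le\;C\Big(r\log(2r)+\frac1{\lambda_1}\Big),
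\qquad
m^*(\cG,r)\;\ge\;c\,\min\Big\{\frac{r^{1-\gamma}}{\lambda_1}\,,\;d^{1-\gamma}\Big\}.
\]
\end{theorem}

The proof is in Appendix \ref{app:sep}. Both graphs consist of two well connected halves. In $\cG'$ every pair across the halves is sampled with a small probability, while in $\cG$ the same total probability is placed on $s$ disjoint edges. For $r\le\sqrt d$ and $s\asymp d/r$, the two sample complexities are $O(r\log r)$ and $r^{2-o(1)}$.

The two surveys have the same eigenvalues, effective resistances and cut weights, up to a factor arbitrarily close to one. For any two matrices in $\Omega$, the KL divergence between the laws of the data is of order $m\sum_i\cE(\Theta_i-\Theta_i')$, so it is also the same for both surveys up to a constant. A lower bound that used only these divergences would apply to $\cG'$ as well. This is why Theorem \ref{thm:lb} compares mixtures.

\subsection{Performance Guarantee and Lower Bound for Symmetric Graphs}

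Call an unweighted graph \emph{$D$-symmetric} if it is vertex-transitive and each orbit of edges under its automorphism group has at least $|E|/D$ elements. Every vertex-transitive graph of degree at most $D$ qualifies, since each orbit covers all vertices. So does every graph that is both vertex-transitive and edge-transitive, with $D=1$.

\begin{theorem}\label{thm:sym}
Fix $\gamma\in(0,1)$ and $D$. For every $D$-symmetric graph, every $r$ and every $d_1\ge d$,
\[
c\,\bigg(\frac{S_r}{\log^4(2r)}+\min\Big\{\frac{r^{1-\gamma}}{\sqrt{\lambda_1\log d}},\,d^{1-\gamma}\Big\}\bigg)
\;\le\;m^*(\cG,r)\;\le\;
C\,\bigg(S_r+\min\Big\{\frac r{\sqrt{\lambda_1}},\,|E|\Big\}\bigg)\log^2d\;.
\]
In particular, if the degree is bounded or if $r/\sqrt{\lambda_1}\le d$, then as $d\to\infty$,
\[
m^*(\cG,r)\;=\;d^{\,\pm o(1)}\Big(S_r+\min\Big\{\frac r{\sqrt{\lambda_1}},\,d\Big\}\Big).
\]
\end{theorem}

The proof is in Appendix \ref{app:sym}.

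\subsection{Three Topologies}

Table \ref{tab} compares the sample complexity with the two spectral quantities for three surveys.
\begin{itemize}
\item {\bf Two expanders.} This is the graph $\cG$ of Theorem \ref{thm:sep}. By Theorems \ref{thm:ub} and \ref{thm:sep}, the rate of \cite{NOTX} is essentially optimal as long as $r/\lambda_1\le d$.
\item {\bf Ring of categories.} Arrange $R\ge3$ groups of equal size in a cycle, and compare items from consecutive groups. This graph is $1$-symmetric. Each eigenvalue equals $2$ or has the form $2-2\cos(2\pi j/R)$. For $r=R^2$, the sample complexity $R^3$ lies midway, on a logarithmic scale, between $S_r\asymp R^2$ and $r/\lambda_1\asymp R^4$.
\item {\bf Three-dimensional torus.} Here $\lambda_j\asymp(j/d)^{2/3}$. The quantity $S_r$ is the right answer up to rank $\sqrt d$ and is too small beyond it, until the rank approaches $d$. Already at rank $d^{2/3}$, a user must answer $d^{1-o(1)}$ questions, which is essentially the cost with no rank assumption.
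\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c}
graph & $r/\lambda_1$ & $S_r$ & $m^*(\cG,r)$\\ \hline
two expanders, $r/\lambda_1\le d$ & $r/\lambda_1$ & $r+1/\lambda_1$ & $r/\lambda_1$\\
ring, $rR\le d$ & $rR^2$ & $R^2+r$ & $R^2+rR$\\
torus, all $r$ & $rd^{2/3}$ & $r^{1/3}d^{2/3}$ & $r^{1/3}d^{2/3}+\min\{rd^{1/3},d\}$
\end{tabular}
\caption{Comparisons per user, up to factors $d^{o(1)}$, for $d_1\ge d$.}
\label{tab}
\end{table}

\section{Conclusion}

The spectral gap gives a valid guarantee for learning a low-rank MNL model, but no quantity that is stable under spectral approximation gives the true sample complexity. For survey design, Theorem \ref{thm:sep} offers a concrete lesson: spreading the comparisons between two categories over all their items can save a factor of nearly $r$. Three questions remain.

\bigskip\noindent
{\bf The loss $r^{\gamma}$.} Lemma \ref{lem:dice} gives no explicit bound on the length of the chains. A quantitative version would identify the factor hidden in $r^{o(1)}$.

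\bigskip\noindent
{\bf General graphs and small errors.} Our bounds match for symmetric graphs and for the two expanders, at a fixed accuracy. We do not have a formula for every graph, nor for the decay of the risk after the threshold is passed.

\bigskip\noindent
{\bf Computation.} To avoid restrictions on the sample size, we compute the initial estimate by exhaustive search. The correction step is linear algebra, and it applies to any centered, bounded initial estimate that is accurate in the Laplacian norm. We do not know whether a single convex program attains Theorem \ref{thm:sym}.

\appendix

\section{Proof of the Upper Bound in Theorem \ref{thm:ub}}\label{app:ub}

Split the data into the first $\lfloor n/2\rfloor$ samples and the remaining $n_2$ samples, and let $m_2=n_2/d_1\ge m/2$. We use two lemmas. The first gives the Laplacian norm rate of \cite{NOTX}, in expectation and with no upper limit on $n$.

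\begin{lemma}[{\bf Initial estimate}]\label{lem:init}
If $d_1\ge d$ and $m\ge2r$, there is an estimator $\tTheta\in\Omega$, based on the first half of the data, such that $\Delta=\Theta-\tTheta$ satisfies
\[
\frac1{d_1}\sum_i\E\,\cE(\Delta_i)\;\le\;\frac{Cr\log m}m\;.
\]
The same holds in the linear model of Theorem \ref{thm:ub}.
\end{lemma}

\begin{lemma}[{\bf Smoothing}]\label{lem:smooth}
Fix $\Theta,\tTheta\in\Omega$ and a user $i$. Let $Z$ be a random centered vector with $\E Z=\Delta_i+\beta$ and $\Var\langle Z,\varphi_j\rangle\le V/\lambda_j$ for all $j$. Let $\tau=(\log d)/\lambda_r$, and let $\widehat\Theta_i$ be $\tTheta_i+e^{-\tau\Lambda}Z$ with its entries clipped to $[-\alpha,\alpha]$. Then
\[
\E\|\widehat\Theta_i-\Theta_i\|^2\;\le\;2\tau\,\cE(\Delta_i)+4VS_r+4\alpha\|\beta\|_1 .
\]
\end{lemma}

Since $\|\Delta_i\|^2\le\cE(\Delta_i)/\lambda_1$, Lemma \ref{lem:init} gives the first bound in \eqref{eq:ub}. For the other bounds, condition on $\tTheta$. We have $\langle g_e,\varphi_j\rangle=\nabla_e\varphi_j/\lambda_j$, and therefore
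\begin{equation}\label{eq:g}
\E_e[(\nabla_ef)\,g_e]=f\ \text{ for centered }f,\qquad \E_e\langle g_e,\varphi_j\rangle^2=1/\lambda_j .
\end{equation}

\noindent
{\bf One-step correction.} Summing over the samples $(i,e,y)$ of user $i$ in the second half, let
\[
Z=\frac1{m_2}\sum\xi\,g_e,\qquad \xi=\frac{y-\sigma(\nabla_e\tTheta_i)}{\sigma'(\nabla_e\tTheta_i)}\;.
\]
Here $|\xi|\le C$. By Taylor's theorem, $\E[\xi\mid i,e]=\nabla_e\Delta_i+b_e$ with $|b_e|\le C(\nabla_e\Delta_i)^2$. Each of the $n_2$ independent samples belongs to user $i$ with probability $1/d_1$. By \eqref{eq:g}, Lemma \ref{lem:smooth} applies with
\[
V=C/m,\qquad \beta=\E_e[b_eg_e],\qquad \|\beta\|_1\le C\kappa\,\cE(\Delta_i).
\]
Averaging over $i$ and $\tTheta$, and using Lemma \ref{lem:init} and $r/\lambda_r\le S_r$, gives \eqref{eq:ub}. In the linear model the same construction has $b_e=0$, so the term $r\kappa$ is absent.

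\bigskip\noindent
{\bf Repeated comparisons.} Now let $\cG$ be unweighted. Then $S_r\le d^5$ and $\kappa\le\max_e\|g_e\|\le\sqrt{2d}/\lambda_1\le2d^5$. Hence \eqref{eq:ub} gives $m^*\le C(S_r\log d+r\kappa)\log d$. It remains to replace $r\kappa$ by $|E|$.

Orient the edges arbitrarily. Suppose user $i$ compares $e=(u,v)$ a total of $k$ times, and let $\omega=\sigma(\nabla_e\Theta_i)$. Let $T$ be the length of the initial run of wins of $u$, and $T'$ that of its initial run of losses. The statistic $z=\sum_{j\le T}1/j-\sum_{j\le T'}1/j$ satisfies
\[
\E z=\sum_{j\le k}\frac{\omega^j-(1-\omega)^j}j,\qquad|\E z-\nabla_e\Theta_i|\le Ce^{-ck},\qquad\E z^2\le C,
\]
because $\omega\in[\sigma(-2\alpha),\sigma(2\alpha)]$ and the full series sums to $\log(\omega/(1-\omega))$.

Assume $m\ge4k|E|$, and let $J=\lfloor m_2/(2k|E|)\rfloor\ge1$. By Chernoff's bound, user $i$ compares every edge at least $Jk$ times in the second half, except with probability $d^2e^{-k/4}$. In the exceptional case output $\tTheta_i$. Otherwise condition on the sampled users and pairs, let $\bar z_e$ be the average of $J$ independent copies of $z$ on edge $e$, and put
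\[
Z=\frac1{|E|}\sum_{e\in E}(\bar z_e-\nabla_e\tTheta_i)\,g_e .
\]
By \eqref{eq:g}, Lemma \ref{lem:smooth} applies with $V=C/(J|E|)\le Ck/m$ and $\|\beta\|_1\le C\kappa e^{-ck}$. Thus
\[
\cR(m)\le\frac{CS_r(\log d\,\log m+k)}m+Cd^5e^{-ck}.
\]
Taking $k$ to be a large multiple of $\log d$ gives $m^*\le C(S_r\log d+|E|)\log d$. \qed

\subsection{Proof of Lemma \ref{lem:init}}

For $\Theta\in\Omega$, choose among its rows a basis of the row space of maximal volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. So $\Theta$ is the product of a $d_1\times r$ matrix with entries in $[-1,1]$ and an $r\times d$ matrix with entries in $[-\alpha,\alpha]$. Rounding the two factors divides $\Omega$ into at most $(Crm)^{r(d_1+d)}$ sets of entrywise diameter at most $1/m$. Choose one matrix from each to form a net $\mathcal N\subset\Omega$, with $\log(2|\mathcal N|)\le Crd_1\log m$.

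Let $\tTheta$ minimize $\sum(y-\sigma(\nabla_e\Theta'_i))^2$ over $\Theta'\in\mathcal N$, where the sum is over the first half of the data. For one sample, the excess loss $(y-\sigma(\nabla_e\Theta'_i))^2-(y-\sigma(\nabla_e\Theta_i))^2$ lies in $[-1,1]$. Its mean is
\[
M(\Theta')=\E\big(\sigma(\nabla_e\Theta'_i)-\sigma(\nabla_e\Theta_i)\big)^2,
\]
and its second moment is at most $4M(\Theta')$. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$, the empirical mean differs from $M(\Theta')$ by at most $M(\Theta')/2+C(\log(2|\mathcal N|)+x)/n$ for all $\Theta'\in\mathcal N$. On this event,
\[
M(\tTheta)\le3\min_{\mathcal N}M+C\,\frac{\log(2|\mathcal N|)+x}n\;.
\]
The minimum is at most $C/m^2$. Integrating over $x$ gives $\E M(\tTheta)\le Cr\log m/m$. Finally, $M(\tTheta)\ge\frac c{d_1}\sum_i\cE(\Delta_i)$. We used only that $\sigma'$ lies between two positive constants on $[-2\alpha,2\alpha]$, which is also true in the linear model. \qed

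\subsection{Proof of Lemma \ref{lem:smooth}}

Before clipping, the error is $x+e^{-\tau\Lambda}\beta$, where $x=(e^{-\tau\Lambda}-I)\Delta_i+e^{-\tau\Lambda}(Z-\E Z)$. We have $(1-e^{-a})^2\le a$ for $a\ge0$, and $e^{-2\tau\lambda_j}\le d^{-2}$ for $j>r$. Therefore
\[
\E\|x\|^2\le\tau\,\cE(\Delta_i)+V\sum_j\frac{e^{-2\tau\lambda_j}}{\lambda_j}\le\tau\,\cE(\Delta_i)+2VS_r .
\]
After clipping, the error is entrywise at most $|x|+\min\{2\alpha,|e^{-\tau\Lambda}\beta|\}$, whose square is at most $2x^2+4\alpha|e^{-\tau\Lambda}\beta|$. The matrix $e^{-\tau\Lambda}$ is doubly stochastic, so $\|e^{-\tau\Lambda}\beta\|_1\le\|\beta\|_1$. \qed

\section{Proof of the Information-theoretic Lower Bound in Theorem \ref{thm:lb}}\label{app:lb}

Every vector satisfies $\|f\|^2\ge\frac1{2d^2}\sum_{u,v}(f(u)-f(v))^2$. Hence, for any prior on $\Omega$,
\begin{equation}\label{eq:bayes}
\cR(m)\;\ge\;\frac1{2d_1d^2}\sum_{i,u,v}\E\,\Var(\Theta_{iu}-\Theta_{iv}\mid\text{data}).
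\end{equation}

A \emph{chain} of length $\ell$ is a sequence $\nu=(\nu_0,\dots,\nu_\ell)$ of finitely supported nonnegative measures on $\reals$. A \emph{pattern} $H$ is a finite directed multigraph, with loops allowed, in which each vertex $v$ has a level $h(v)\in\{0,\dots,\ell\}$ and the levels at the two ends of each arc differ by at most one. Connectivity ignores directions. Define
\[
\Phi_H(\nu)=\int\prod_{(u\to v)\in H}\sigma(x_u-x_v)\;\prod_{v\in H}\nu_{h(v)}(dx_v).
\]
For a chain of probability measures, give the vertices independent utilities according to their levels. Then $\Phi_H(\nu)$ is the probability that $u$ beats $v$ along every arc $u\to v$. The quantity $\Phi_H$ is the product of its values on the connected components of $H$.

\begin{lemma}[{\bf Indistinguishable chains}]\label{lem:dice}
For every integer $t\ge2$ there are $\ell\ge2$ and two chains $\nu^+,\nu^-$ of probability measures on $[-\alpha/2,\alpha/2]$, of length $\ell$, such that
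\[
\nu^\pm_0=\delta_0,\qquad\nu^\pm_\ell=\delta_{\pm\alpha/4},
\]
and $\Phi_H(\nu^+)=\Phi_H(\nu^-)$ for every connected pattern $H$ with fewer than $t$ arcs.
\end{lemma}

We apply the lemma with $t=\lceil1/\gamma\rceil+1$, and take $c=1/(2t(4\ell+K))$.

\bigskip\noindent
{\bf The prior.} Give item $v$ the level $\min\{\operatorname{dist}(v,A),\ell\}$. Then $A$ is level $0$, the set $B$ lies in level $\ell$, and levels of adjacent items differ by at most one. Call levels $1,\dots,\ell-1$ \emph{interior}. Let the weight of an item be the probability that it belongs to the sampled pair. The interior items have total weight at most $2p$.

Put $q=\lfloor r/\ell\rfloor\ge r/(2\ell)$. Divide each interior level into $q$ blocks, possibly empty, by adding its items one at a time to the currently lightest block. Every block then has weight at most
\[
\mu=\frac{2p}q+\frac Kd\;.
\]
Independently for each user $i$, draw a uniform sign $\zeta_i$. Give level $0$ the utility $0$ and level $\ell$ the utility $\zeta_i\alpha/4$. For each block of an interior level $j$, draw an independent value from $\nu_j^{\zeta_i}$ and give it to all items of the block. Center this vector to obtain $\Theta_i$. Centering changes no comparison probability, and the resulting entries lie in $[-\alpha,\alpha]$. All rows lie in one fixed subspace, of dimension at most $q(\ell-1)+1\le r$. So $\Theta\in\Omega$, and revealing this subspace gives no information.

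\bigskip\noindent
{\bf The comparisons form small clusters.} Call a sample \emph{active} if it contains an interior item. Link two active samples of user $i$ if they touch a common block. Let $F_i$ be the event that every connected cluster of linked samples has fewer than $t$ members. This event depends only on the sampled users and pairs.

If $F_i$ fails, there is a sequence of $t$ distinct samples of user $i$ such that the first is active and each later one touches a block touched by an earlier one. The first $j$ of them touch at most $2j$ blocks. A union bound over sequences gives
\[
\mathbb P(F_i^c)\;\le\;mp\prod_{j=1}^{t-1}(2jm\mu)\;\le\;mp\,(2tm\mu)^{t-1}.
\]
The hypothesis on $m$ and the bound $r\le d$ give $m\mu\le c(4\ell+K)r^{-\gamma}$. Hence $\mathbb P(F_i^c)\le cr^{1-\gamma}r^{-\gamma(t-1)}\le1/2$.

\bigskip\noindent
{\bf Small clusters carry no information.} Fix sampled users and pairs for which $F_i$ holds, and fix any answers of user $i$. An inactive sample has both items in level $0$ or both in level $\ell$, so its answer is a fair coin. From the active samples form a pattern $H$. It has one vertex for each block touched, a separate vertex for each occurrence of an item of level $0$ or $\ell$, and one arc from winner to loser for each sample. Since the end measures are point masses, the probability of the active answers given $\zeta_i$ is exactly $\Phi_H(\nu^{\zeta_i})$.

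Each component of $H$ has fewer than $t$ arcs. By Lemma \ref{lem:dice}, this probability is the same for both values of $\zeta_i$. The other users' answers are independent of user $i$'s sign and answers. So on $F_i$, the posterior law of $\zeta_i$ is uniform.

For $u\in B$ and $v\in A$ we have $\Theta_{iu}-\Theta_{iv}=\zeta_i\alpha/4$, whose posterior variance on $F_i$ is $\alpha^2/16$. Counting both orders of each such pair in \eqref{eq:bayes} gives
\[
\cR(m)\ge\frac1{2d^2}\cdot2|A||B|\cdot\frac12\cdot\frac{\alpha^2}{16}\;,
\]
which proves the theorem. \qed

\subsection{Proof of Lemma \ref{lem:dice}}

We first move the endpoint of a chain of length $2t$ by a small amount, and then concatenate. Let $\cH$ be the finite set of isomorphism classes of patterns with levels in $\{0,\dots,2t\}$, at most $t$ vertices and at most $t$ arcs. It includes the empty pattern and is closed under taking induced subpatterns. Write $\Phi(\nu)=(\Phi_H(\nu))_{H\in\cH}\in\mathbb C^{\cH}$.

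Let $\mathcal C_a$ be the set of chains of length $2t$ with $\nu_0=\delta_0$ and $\nu_{2t}=\delta_a$. The other measures may have any total mass, including zero. Let $Y\subset\mathbb C^{\cH}$ be the Zariski closure of $\Phi(\mathcal C_0)$, that is, the common zero set of all polynomials that vanish on $\Phi(\mathcal C_0)$. Steps 1 and 2 show that these polynomials cannot detect a change of endpoint. Step 3 turns this into an exact match.

\bigskip\noindent
{\bf Step 1: Operations that preserve $Y$.} For $x,y\in\mathbb C^{\cH}$ define
\[
(x*y)_H=\sum_Ux_{H[U]}\;y_{H[U^c]},
\]
where $H[U]$ is the induced subpattern, and $U$ ranges over the vertex sets for which no arc goes from $U^c$ to $U$. This product is bilinear. It is associative, because both ways of multiplying three factors sum over the ordered partitions into three parts with no arc from a later part to an earlier one. Its unit $\mathsf e$ is the indicator of the empty pattern.

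If $x_\emptyset=1$, then $(x-\mathsf e)^{*k}=0$ for $k>t$. Hence for every integer $j\ge0$,
\begin{equation}\label{eq:power}
x^{*j}=\sum_{k=0}^t\binom jk(x-\mathsf e)^{*k}.
\end{equation}
The right-hand side is a polynomial in $j$, and its value at $j=-1$ is the inverse $x^{-1}$. The $H$-coordinate of a product or an inverse depends only on the coordinates indexed by induced subpatterns of $H$.

Let $\omega$ be a chain with $\omega_0=\omega_{2t}=0$. We claim that
\begin{equation}\label{eq:action}
\Phi(\omega)*Y\subset Y\qquad\text{and}\qquad\Phi(\omega)^{-1}*Y\subset Y .
\end{equation}
Let $\omega^R$ be $\omega$ with every atom translated by $R$. For $\nu\in\mathcal C_0$, the levelwise sum $\omega^R+\nu$ is again in $\mathcal C_0$. Expand $\Phi_H(\omega^R+\nu)$ according to the set $U$ of vertices integrated against $\omega^R$. Arcs within $U$ or within $U^c$ do not depend on $R$. As $R\to\infty$, the factor of an arc from $U$ to $U^c$ tends to $1$, and that of an arc from $U^c$ to $U$ tends to $0$. Therefore
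\[
\Phi(\omega^R+\nu)\;\longrightarrow\;\Phi(\omega)*\Phi(\nu).
\]
The set $Y$ is closed, so the linear map $y\mapsto\Phi(\omega)*y$ sends $\Phi(\mathcal C_0)$ into $Y$. The preimage of $Y$ under a linear map is Zariski closed, so the map sends all of $Y$ into $Y$.

For the inverse, take $y\in Y$ and a polynomial $Q$ vanishing on $Y$. By \eqref{eq:power}, $Q(\Phi(\omega)^{*j}*y)$ is a polynomial in $j$. It vanishes at all integers $j\ge0$, and hence at $j=-1$. This proves \eqref{eq:action}.

\bigskip\noindent
{\bf Step 2: $\Phi(\mathcal C_a)\subset Y$ for every real $a$.} Given $\nu\in\mathcal C_a$, form $\bar\nu\in\mathcal C_0$ as follows. Keep the measures at levels below $t$, replace the measure at level $t$ by zero, and translate the measures at levels above $t$ by $-a$. Let $\omega$ and $\bar\omega$ be $\nu$ and $\bar\nu$ with their two end measures replaced by zero. We claim that
\begin{equation}\label{eq:key}
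\Phi(\nu)=\Phi(\omega)*\Phi(\bar\omega)^{-1}*\Phi(\bar\nu).
\end{equation}
The right-hand side lies in $Y$ by \eqref{eq:action}, so the claim completes this step.

Factorization over connected components is a system of polynomial equations that holds on $\Phi(\mathcal C_0)$, and hence on $Y$. Both sides of \eqref{eq:key} therefore factorize, and it suffices to check a connected $H\in\cH$.
\begin{itemize}
\item Suppose $H$ has a vertex at level $t$. It has at most $t$ vertices, so it has none at level $0$ or $2t$. On all its induced subpatterns, $\Phi(\bar\omega)=\Phi(\bar\nu)$ and $\Phi(\omega)=\Phi(\nu)$. The last two factors in \eqref{eq:key} cancel, leaving $\Phi_H(\nu)$.
\item Otherwise $H$ lies entirely below level $t$ or entirely above it. Translating all utilities together changes nothing. So on all induced subpatterns of $H$, $\Phi(\omega)=\Phi(\bar\omega)$ and $\Phi(\bar\nu)=\Phi(\nu)$. The first two factors cancel, again leaving $\Phi_H(\nu)$.
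\end{itemize}

\noindent
{\bf Step 3: Moving the endpoint.} We use two standard facts about complex varieties \cite{Har92}. First, the Zariski closure of the image of a rational map on an affine space is irreducible, and its dimension is the maximal rank of the Jacobian. Second, a proper closed subvariety of an irreducible variety has smaller dimension.

Describe a chain in $\mathcal C_a$ with $N$ atoms at each interior level by $b=e^a$ and by the vector $z$ of the masses and exponentiated locations of those atoms. Since $\sigma(x-x')=e^x/(e^x+e^{x'})$, the vector $\Phi(\nu)$ is a rational function $\Psi_N(z,b)$, regular on the positive orthant. The orthant is Zariski dense, so the Zariski closure $Y_N$ of $\{\Psi_N(z,1):z>0\}$ is irreducible. Letting masses tend to zero shows that $Y_N\subset Y_{N+1}$ and that $\bigcup_NY_N\supset\Phi(\mathcal C_0)$. Dimensions are bounded, so the sequence stabilizes. Fix $N$ with $Y_N=Y$, and write $\Psi=\Psi_N$.

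The Jacobian of $\Psi(\cdot,1)$ has rank $\dim Y$ outside the zero set of a nonzero polynomial. So it has this rank at some $z_0>0$ whose atoms all lie in $(-\alpha/4,\alpha/4)$. By Step 2, the image of the orthant under $\Psi$ lies in $Y$. Hence the full Jacobian, in the variables $(z,b)$, has rank at most $\dim Y$ everywhere on the orthant. It follows that the full Jacobian has constant rank near $(z_0,1)$, and that at this point $\partial\Psi/\partial b$ is a linear combination of the derivatives in $z$.

By the constant rank theorem, the level set of $\Psi$ through $(z_0,1)$ is locally a real manifold, whose tangent space is the kernel of the Jacobian. This kernel contains a vector with nonzero $b$-coordinate. Hence for every sufficiently small $|a|$, there is $z_a$ near $z_0$ with
\[
\Psi(z_a,e^a)=\Psi(z_0,1).
\]
The total mass at each level is the coordinate of $\Phi$ indexed by a single vertex, so it does not depend on $a$. Dividing each measure by its mass therefore preserves these equalities. We obtain, for all small $|a|$, chains $\nu^{(a)}\in\mathcal C_a$ of probability measures on $(-\alpha/4,\alpha/4)$ such that $\Phi(\nu^{(a)})$ does not depend on $a$.

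\bigskip\noindent
{\bf Step 4: Concatenation.} Choose an integer $J$ so large that Step 3 applies to $\pm a$ with $a=\alpha/(4J)$, and let $\ell=2tJ$. For $j=0,\dots,J-1$, define $\nu^\pm$ on levels $2tj,\dots,2t(j+1)$ to be $\nu^{(\pm a)}$ translated by $\pm ja$. Consecutive segments agree at their common level. All atoms lie in $[-\alpha/2,\alpha/2]$, and the end measures are as required.

Let $H$ be a connected pattern with fewer than $t$ arcs. Call a level divisible by $2t$ a \emph{junction}. Utilities at junctions are deterministic. An arc with both ends at a junction contributes $1/2$ for either sign, so we may remove it. We may then give every remaining arc its own copy of any junction endpoint, without changing $\Phi_H$. Each component of the resulting pattern lies within one segment. It has fewer than $t$ arcs, and hence at most $t$ vertices. By translation invariance and Step 3, it has the same value under $\nu^+$ and $\nu^-$. \qed

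\subsection{Proof of Corollary \ref{cor:cut}}

Take $\ell$ from Theorem \ref{thm:lb} with $K=2D$, and let $B$ be the set of items at distance at least $\ell$ from $A$. Every item outside $A\cup B$ is within distance $\ell-2$ of the outer endpoint of a cut edge. There are at most $D^\ell\phi|E|$ such items. Both $p$ and the fraction of such items are therefore at most $D^{\ell+1}\phi$.

\medskip\noindent
{\bf Case 1: $r\ge\ell$ and $D^{\ell+1}\phi\le1/4$.} Then $|B|\ge d/4$, and Theorem \ref{thm:lb} gives $\cR(m)\ge\alpha^2/512$ throughout the claimed range.

\medskip\noindent
{\bf Case 2: $r<\ell$.} It suffices to show $m^*\ge c/\phi$. Take the rows to be the centered versions of $\zeta_i(\alpha/2)\ones_A$, with independent signs. If $m\phi\le1/2$, then with probability at least $1/2$ user $i$ compares no cut edge. By \eqref{eq:bayes}, $\cR(m)\ge3\alpha^2/128$.

\medskip\noindent
{\bf Case 3: $r\ge\ell$ and $D^{\ell+1}\phi>1/4$.} It suffices to show $m^*\ge cr$. Divide the items into $r$ blocks whose sizes differ by at most one. For each user, give the blocks independent uniform utilities $\pm\alpha/2$, and center. If $m\le r/(4K)$, then with probability at least $1/2$ a given user never touches a given block. At least a third of all pairs $(u,v)$ lie in different blocks, so \eqref{eq:bayes} gives $\cR(m)\ge\alpha^2/48$. \qed

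\section{Proof of the Separation in Theorem \ref{thm:sep}}\label{app:sep}

\noindent
{\bf The graphs.} Split the items into halves $V_1,V_2$, and let $D$ be a large even constant. By Friedman's theorem \cite{Fri08}, for all large $d$ there is a $D$-regular graph on $d/2$ vertices whose nontrivial adjacency eigenvalues have absolute value at most $3\sqrt D$. Let $\cG$ consist of a copy on each half, together with $s$ disjoint edges between the halves, which we call bridges. A sampled pair is a bridge with probability $p=s/(s+Dd/2)$. Thus
\[
p\le1/D,\qquad pd/s\le2/D,\qquad p\asymp s/d .
\]
In $\cG'$, with probability $p$ we draw one uniform item from each half. Otherwise we draw two distinct uniform items from a uniformly chosen half.

For $f\in\reals^d$, let $\delta$ be its mean on $V_1$ minus its mean on $V_2$. Let $f^\circ$ be $f$ with the mean of each half subtracted. In the rest of this paragraph, $O(\cdot)$ hides absolute constants. Direct calculation gives
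\begin{align*}
\cE_{\cG'}(f)&=2(1-p)\tfrac d{d-2}\|f^\circ\|^2+p\big(\delta^2+2\|f^\circ\|^2\big),\\
\cE_{\cG}(f)&=2(1-p)\big(1+O(D^{-1/2})\big)\|f^\circ\|^2+\frac ps\sum_{\text{bridges }e}(\delta+\nabla_ef^\circ)^2,
\end{align*}
with bridges oriented from $V_1$ to $V_2$. The bridges are disjoint, so
\[
\frac ps\sum_e(\nabla_ef^\circ)^2\le\frac{2pd}s\|f^\circ\|^2\le\frac4D\|f^\circ\|^2 .
\]
By Cauchy--Schwarz, the cross term in the last sum of $\cE_\cG$ is at most $2D^{-1/2}(p\delta^2+\|f^\circ\|^2)$ in absolute value. Both forms therefore equal
\[
\big(1+O(D^{-1/2}+d^{-1})\big)\big(2\|f^\circ\|^2+p\delta^2\big).
\]
For centered $f$ we have $\|f\|^2=\|f^\circ\|^2+\delta^2/4$. So the form $2\|f^\circ\|^2+p\delta^2$ has one nonzero eigenvalue equal to $4p$, and the others equal $2$. Taking $D$ and then $d$ large proves the spectral claims. Corollary \ref{cor:cut}, with $A=V_1$ and $\phi=p$, gives the lower bound for $\cG$.

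\bigskip\noindent
{\bf An estimator for $\cG'$.} Take $\tTheta$ from Lemma \ref{lem:init} and condition on it. Let $\delta_i\in[-4\alpha,4\alpha]$ and $\Delta_i^\circ$ be the two parts of $\Delta_i$, as above. Define
\[
\psi_i(x)=\frac4{d^2}\sum_{u\in V_1,\,v\in V_2}\sigma(\tTheta_{iu}-\tTheta_{iv}+x).
\]
On $[-4\alpha,4\alpha]$ we have $\psi_i'\ge\sigma'(6\alpha)$. Let $\omega_i$ be the probability that the item from $V_1$ wins a random comparison of user $i$ across the halves. Since $\sigma$ is $\frac14$-Lipschitz and the two items are uniform, $|\omega_i-\psi_i(\delta_i)|\le\|\Delta_i^\circ\|$.

Let $\hat\omega_i$ be the number of such wins in the second half of the data, divided by $m_2p$. It has mean $\omega_i$ and variance at most $1/(m_2p)$. Let $\hat\delta_i$ minimize $|\psi_i(x)-\hat\omega_i|$ over $[-4\alpha,4\alpha]$. Then $|\hat\delta_i-\delta_i|\le C|\hat\omega_i-\psi_i(\delta_i)|$. The estimate $\tTheta_i+\hat\delta_i(\ones_{V_1}-\ones_{V_2})/2$ has squared error $\|\Delta_i^\circ\|^2+(\hat\delta_i-\delta_i)^2/4$. Since $\|\Delta_i^\circ\|^2\le\cE_{\cG'}(\Delta_i)$, Lemma \ref{lem:init} gives
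\[
\cR(m)\le C\Big(\frac{r\log m}m+\frac1{mp}\Big).
\]
This is at most $10^{-4}\alpha^2$ when $m$ is a large multiple of $r\log(2r)+1/p$. \qed

\section{Proof of the Bounds for Symmetric Graphs in Theorem \ref{thm:sym}}\label{app:sym}

We need a bound on the voltage, and a lower bound that accounts for $S_r$.

\begin{lemma}\label{lem:kappa}
A $D$-symmetric graph has $\kappa\le1+\sqrt{5D/\lambda_1}\,\log d$.
\end{lemma}

\begin{lemma}\label{lem:spectral}
An unweighted vertex-transitive graph has $m^*(\cG,r)\ge cS_r/\log^4(2r)$.
\end{lemma}

The upper bound in the theorem follows from \eqref{eq:ub2} and Lemma \ref{lem:kappa}. Lemma \ref{lem:spectral} gives the first term of the lower bound. For the second term, we find sets $A$ and $B$ for Theorem \ref{thm:lb} from a random eigenvector.

For $k\le d-1$, let $k'\ge k$ be the number of eigenvalues in $(0,\lambda_k]$. With independent standard Gaussians $N_j$, define
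\begin{equation}\label{eq:field}
X=\frac1{\sqrt{k'}}\sum_{j\le k'}N_j\varphi_j,\qquad\rho_{uv}=\E X(u)X(v).
\end{equation}
The law of $X$ is invariant under automorphisms, so $\rho_{vv}=1$ for all $v$. Over uniform independent $u,v$, the mean of $\rho_{uv}$ is $0$ and the mean of $\rho_{uv}^2$ is $1/k'\le1/k$. Also $\E\,\cE(X)\le\lambda_k$. The signs of $X(u)$ and $X(v)$ differ with probability $\arccos(\rho_{uv})/\pi\ge(1-\rho_{uv})/\pi$. Therefore
\begin{equation}\label{eq:signs}
\frac1{d^2}\sum_{u,v}\mathbb P\{\operatorname{sign}X(u)\ne\operatorname{sign}X(v)\}\;\ge\;\frac1\pi\;.
\end{equation}

Take $k=1$, take $\ell$ from Theorem \ref{thm:lb} with $K=2$, and put $a=2\ell\sqrt{D\lambda_1\log d}$. Recall that $S_r\ge\max\{1/\lambda_1,r/4\}$ and $\lambda_1\le4$. If $r<\ell$ or $a>1/400$, the second term of the lower bound is at most a constant times the first, and we are done. Otherwise let
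\[
A=\{X\ge a\},\qquad B=\{X\le-a\},\qquad W=\{|X|<a\},
\]
and let $x$ be the fraction of items with $X>0$. Consider three events.
\begin{itemize}
\item We have $x(1-x)\ge1/20$ with probability more than $1/2$. Indeed $x(1-x)\le1/4$, and its mean is at least $1/(2\pi)$ by \eqref{eq:signs}.
\item We have $|W|\le10ad$ with probability at least $0.9$, by Markov's inequality.
\item We have $|\nabla_eX|\le4\sqrt{D\lambda_1\log d}$ on all edges with probability at least $0.9$. Indeed $\Var(\nabla_eX)$ is constant on each orbit of edges, so it is at most $D\lambda_1$, and a union bound applies.
\end{itemize}
Fix a realization on which all three hold. Then $|A||B|/d^2\ge x(1-x)-|W|/d\ge1/40$. The distance between $A$ and $B$ is at least $\ell$, and $p\le2|W|/d\le20a$. Theorem \ref{thm:lb} gives $\cR(m)\ge\alpha^2/1280$ whenever $m\le c\min\{r^{1-\gamma}/a,d^{1-\gamma}\}$. This proves the lower bound. The last assertion of the theorem follows because $\gamma$ is arbitrary. \qed

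\subsection{Proof of Lemma \ref{lem:kappa}}

Let $h_t^u=d\,e^{-t\Lambda}\ones_u$. This vector is nonnegative with mean one, and $h_t^u(v)=h_t^v(u)$. For $e=(u,v)$,
\[
g_e=\int_0^\infty(h_t^u-h_t^v)\,dt .
\]
The entropy $\mathsf H(t)=\frac1d\sum_w\langle h_t^w,\log h_t^w\rangle$ is nonnegative, and $\mathsf H(0)=\log d$. For $t>0$,
\[
-\mathsf H'(t)=\frac1d\sum_w\E_e\big[\nabla_eh_t^w\;\nabla_e\log h_t^w\big]
\;\ge\;4\,\E_e\big\|\sqrt{h_t^u}-\sqrt{h_t^v}\big\|^2\;\ge\;\E_e\|h_t^u-h_t^v\|_1^2 .
\]
The first inequality uses $(x-y)(\log x-\log y)\ge4(\sqrt x-\sqrt y)^2$ and the symmetry of $h_t$. The second is Cauchy--Schwarz. The norm $\|h_t^u-h_t^v\|_1$ is constant on each orbit of edges. Hence every edge satisfies
\[
\int_0^\infty\|h_t^u-h_t^v\|_1^2\,dt\le D\log d .
\]
Also $\|h_t^u-h_t^v\|_1\le\|h_t^u-h_t^v\|\le\sqrt{2d}\,e^{-\lambda_1t}$. Splitting the integral for $g_e$ at $T=5(\log d)/\lambda_1$ gives
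\[
\|g_e\|_1\le\sqrt{TD\log d}+\sqrt{2d}\,d^{-5}/\lambda_1 .
\]
The last term is at most $1$, because $\lambda_1\ge d^{-4}$. \qed

\subsection{Proof of Lemma \ref{lem:spectral}}

Since $S_r\le(1+\log r)\max_{k\le r}k/\lambda_k$, it suffices to fix $k\le r$ and show $m^*\ge ck/(\lambda_kq^3)$, where $q=\lceil3\log(2k)\rceil$.

\bigskip\noindent
{\bf Functions with disjoint supports.} Let $X_1,\dots,X_q$ be independent copies of \eqref{eq:field}. To each vector in $\{\pm1\}^q$ assign an independent uniform label in $[k]\times\{\pm1\}$. Item $v$ receives the label $(\iota(v),\epsilon(v))$ of its sign vector $(\operatorname{sign}X_l(v))_{l\le q}$. Define
\[
w(v)=\min\{1,\;100q\min_l|X_l(v)|\},\qquad
f_j(v)=\begin{cases}\epsilon(v)w(v)&\text{if }\iota(v)=j,\\0&\text{otherwise.}\end{cases}
\]
For any two items,
\[
\sum_j(f_j(u)-f_j(v))^2\le(100q)^2\max_l\,(X_l(u)-X_l(v))^2 .
\]
If their sign vectors agree, this is the Lipschitz property of $w$. If they differ in coordinate $l$, it follows from $w(u)+w(v)\le100q|X_l(u)-X_l(v)|$. Hence $\E\sum_j\cE(f_j)\le10^4q^3\lambda_k$.

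Let $\mu_j$ be the fraction of items with $\iota(v)=j$. At most a fraction $4/k$ of the pairs have $\rho_{uv}>1/2$. Every other pair has equal sign vectors with probability at most $(2/3)^q\le1/k$. Therefore $\E\sum_j\mu_j^2\le6/k$.

Call $j$ \emph{bad} if $m\alpha^2\cE(f_j)>1$. The expected number of bad indices is at most $10^4m\alpha^2q^3\lambda_k$. By Cauchy--Schwarz,
\[
\E\sum_{j\text{ bad}}\mu_j\le\big(6\cdot10^4\,m\alpha^2q^3\lambda_k/k\big)^{1/2}\le\frac1{100}
\qquad\text{whenever}\quad m\le\frac{ck}{\lambda_kq^3}\;.
\]
Also $\mathbb P\{w(v)<1\}\le1/100$ for each $v$, by a union bound. Call a pair $(u,v)$ \emph{useful} if $w(u)=1$, the index $\iota(u)$ is not bad, and $\epsilon(u)\ne\epsilon(v)$. By \eqref{eq:signs}, the expected fraction of useful pairs is at least $\frac1{2\pi}-\frac2{100}\ge\frac18$. Fix a realization with at least this fraction. Every useful pair has $|f_j(u)-f_j(v)|\ge1$ for $j=\iota(u)$.

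\bigskip\noindent
{\bf The prior.} Let $\Theta_i$ be the centered version of $\frac\alpha2\sum_j\zeta_{ij}f_j$, with independent uniform signs $\zeta_{ij}$. The supports of the $f_j$ are disjoint, so $\Theta\in\Omega$.

Fix a user $i$ and a useful pair $(u,v)$, and let $j=\iota(u)$. Reveal all signs except $\zeta_{ij}$, which can only reduce expected posterior variances. The KL divergence between Bernoulli laws with means $\sigma(x)$ and $\sigma(x')$ is at most $(x-x')^2/8$. So the two laws of the data, for $\zeta_{ij}=\pm1$, have divergence at most $m\alpha^2\cE(f_j)/8\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. This distance equals the expected absolute value of the posterior mean of $\zeta_{ij}$. The expected posterior variance of $\zeta_{ij}$ is therefore at least $3/4$, and that of $\Theta_{iu}-\Theta_{iv}$ is at least $3\alpha^2/16$. Now \eqref{eq:bayes} gives
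\[
\cR(m)\ge\frac12\cdot\frac18\cdot\frac{3\alpha^2}{16}>10^{-4}\alpha^2,
\]
as required. \qed

\end{document}
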